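# Short proofs of global convergence for the Guo–Wan three-term conjugate gradient algorithm under uniform convexity or a curvature lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo and Wan proved that their three-term conjugate gradient algorithm with the Wolfe line search is globally convergent if the level set is bounded, the gradient is Lipschitz continuous, and the curvatures $s_k^Ty_k$ have a positive lower bound. We prove this theorem in a few lines, without the Zoutendijk condition, the Lipschitz assumption or the second Wolfe inequality. It follows that, on a bounded level set, the curvature hypothesis forces finite termination. We also give a short proof of their global convergence theorem for uniformly convex functions, assuming only one continuous derivative. For twice continuously differentiable functions, we recover their R-linear rates in the uniformly convex case and for iterates converging to a nondegenerate local minimizer.

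**Keywords:** conjugate gradient method; global convergence; line search; sufficient descent; finite termination

**Mathematics Subject Classification:** 90C25, 90C30

## 1. Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them a common choice for large instances of the problem

$$\min f(x),\quad x\in\mathbb R^n. \tag{1.1}$$

Throughout, $f$ is continuously differentiable with gradient $g$, and $\|\cdot\|$ is the Euclidean norm. A CG method generates points $x_{k+1}=x_k+\alpha_kd_k$ from directions $d_k$ and step sizes $\alpha_k>0$. We write

$$f_k=f(x_k),\quad g_k=g(x_k),\quad s_k=\alpha_kd_k,\quad y_k=g_{k+1}-g_k,\quad \Omega=\{x: f(x)\le f_0\}.$$

The classical two-term directions may fail to be descent directions, and a third term can repair this. Zhang, Zhou and Li [2, 3] did so for the Polak–Ribière–Polyak and Hestenes–Stiefel methods, in the latter case by taking

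$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^Ty_k}{s_k^Ty_k}s_k-\frac{g_{k+1}^Ts_k}{s_k^Ty_k}y_k. \tag{1.2}$$

Related directions were studied by Andrei [4] and by Liu, Feng and Zou [5]. Guo and Wan [1] combined a direction from [5] with the modified gradient-difference of [6]. Their main result [1, Theorem 3] is that $\liminf\|g_k\|=0$ if $\Omega$ is bounded, $g$ is Lipschitz continuous near $\Omega$, and

$$s_k^Ty_k\ge\tau>0\quad\text{for all }k\ge1. \tag{1.3}$$

To our knowledge, hypotheses of this kind go back at least to [4]. Guo and Wan reach the same conclusion for twice continuously differentiable, uniformly convex functions [1, Theorem 1], and they give two R-linear rates [1, Theorems 2 and 4].

The only earlier proofs of these theorems that we know are those in [1]. Both global results are obtained there from a form of the Zoutendijk condition [7, 8]:

$$\sum_k\frac{\|g_k\|^4}{\|d_k\|^2}<\infty. \tag{1.4}$$

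One estimates $\alpha_k$ from the Lipschitz constant and the second Wolfe inequality, and sums the resulting decreases of $f$ to get (1.4). A separate estimate $\|d_k\|\le M\|g_k\|$ then shows that the series would diverge if the gradients stayed away from zero. This route remains standard; see [9, Theorem 3.2] for a recent instance. For a different CG method, convergence without a Lipschitz gradient was obtained in [10].

Our aim is to show that neither global result of [1] needs (1.4) or a Lipschitz constant. In the main theorem, the hypothesis (1.3) already controls the step size: $\alpha_k=s_k^Ty_k/d_k^Ty_k$, and the denominator is bounded when $\Omega$ is. In the uniformly convex case, gradients bounded away from zero would force $d_k\to0$, which sufficient descent forbids.

Section 2 recalls the algorithm and proves the elementary inequalities we need. Section 3 proves the four theorems, numbered as in [1]. The main one, Theorem 3, depends only on Section 2. Section 4 concludes. No result of [1] is assumed.

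## 2. The algorithm and its basic properties

The directions of [1] are $d_0=-g_0$ and

$$d_{k+1}=\begin{cases}-g_{k+1},& w_k=0,\\[1mm] -g_{k+1}+\dfrac{g_{k+1}^T(y_k-s_k)}{w_k}s_k-\dfrac{g_{k+1}^Ts_k}{w_k}y_k,& w_k>0,\end{cases} \tag{2.1}$$

where

$$w_k=\max\{|s_k^T\bar y_k|,\ s_k^Ty_k\},\qquad \bar y_k=y_k-\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|^2}g_{k+1}.$$

All we use about $w_k$ is that $w_k\ge\max\{0,s_k^Ty_k\}$. The first inequality below is [1, Proposition 1], and the second is a variant of the Cauchy–Schwarz estimate used in [1].

**Proposition 1.** *The directions (2.1) satisfy*

$$g_k^Td_k\le-\|g_k\|^2. \tag{2.2}$$

*Whenever $s_k^Ty_k>0$, they also satisfy*

$$\|d_{k+1}\|\le\frac{\|s_k\|\,(\|s_k\|+3\|y_k\|)}{s_k^Ty_k}\,\|g_{k+1}\|. \tag{2.3}$$

*Proof.* Inequality (2.2) is clear for a steepest descent direction. In the second case of (2.1), the terms containing $y_k$ cancel in the product with $g_{k+1}$, leaving

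$$g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2-(g_{k+1}^Ts_k)^2/w_k\le-\|g_{k+1}\|^2.$$

For (2.3), apply the triangle and Cauchy–Schwarz inequalities to (2.1). Use $1\le\|s_k\|\|y_k\|/s_k^Ty_k$ in the first term and $w_k\ge s_k^Ty_k$ in the other two. □

**Algorithm 1 (Guo and Wan [1]).**

***Step 0.*** Fix $x_0\in\mathbb R^n$, $0<\rho<\sigma<1$ and a tolerance $\varepsilon\ge0$. Put $k=0$.

***Step 1.*** Stop if $\|g_k\|_\infty\le\varepsilon$. Otherwise form $d_k$ as above.

***Step 2.*** Find $\alpha_k>0$ satisfying the Wolfe inequalities

$$f(x_k+\alpha_kd_k)\le f_k+\rho\alpha_kg_k^Td_k,\qquad g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k. \tag{2.4}$$

***Step 3.*** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and go to Step 1.

As usual, statements about $k\to\infty$ refer to an *infinite run*, one that never stops in Step 1. We allow $\varepsilon=0$ as well as the positive tolerances of [1].

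By (2.2), the two inequalities in (2.4) give, respectively,

$$f_k-f_{k+1}\ge-\rho g_k^Ts_k\ge\rho\alpha_k\|g_k\|^2, \tag{2.5}$$

$$d_k^Ty_k\ge(1-\sigma)\|g_k\|^2>0. \tag{2.6}$$

**Remark 1.** By (2.5), $f_k$ decreases and the iterates stay in the closed set $\Omega$. If $\Omega$ is bounded, then $f$ and $g$ are bounded on it. In that case $g_k$, $s_k$ and $y_k$ are bounded, and $f_k-f_{k+1}\to0$.

## 3. Convergence analysis

### 3.1. Convex cases

Following [1], we call $f$ *uniformly convex on $\Omega$* if there is $\mu>0$ with

$$(g(v)-g(u))^T(v-u)\ge\mu\|v-u\|^2\quad\text{for all }u,v\in\Omega. \tag{3.1}$$

Then $\Omega$ is convex and compact, and

$$f(v)\ge f(u)+g(u)^T(v-u)+\frac\mu2\|v-u\|^2\quad\text{for all }u,v\in\Omega. \tag{3.2}$$

We check these familiar facts because (3.1) is assumed only on $\Omega$. If a segment with ends in $\Omega$ left $\Omega$, it would contain points $u\ne v$ with $f(u)=f(v)=f_0$ and $f>f_0$ between them. Then $g(u)^T(v-u)\ge0\ge g(v)^T(v-u)$, contrary to (3.1). So $\Omega$ is convex, and integrating (3.1) along segments gives (3.2). Taking $u=x_0$ in (3.2) gives $\|v-x_0\|\le2\|g_0\|/\mu$ on $\Omega$.

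**Theorem 1.** *If $f$ is continuously differentiable and uniformly convex on $\Omega$, then every infinite run of Algorithm 1 satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* By (3.2), (2.5) and Remark 1,

$$\frac\mu2\|s_k\|^2\le-g_k^Ts_k\le\frac{f_k-f_{k+1}}{\rho}\to0.$$

Hence also $y_k\to0$, since $g$ is uniformly continuous on $\Omega$. Suppose that $\liminf\|g_k\|>0$. Using $\|s_k\|/s_k^Ty_k=\|d_k\|/d_k^Ty_k$ and (2.6) in (2.3), we get

$$\frac{\|d_{k+1}\|}{\|d_k\|}\le\frac{(\|s_k\|+3\|y_k\|)\,\|g_{k+1}\|}{(1-\sigma)\|g_k\|^2}\to0.$$

Thus $d_k\to0$. But $\|g_k\|\le\|d_k\|$ by (2.2), a contradiction. □

**Remark 2.** The idea that short steps make the recursion for $d_k$ contract is not new. It underlies Property (∗) of Gilbert and Nocedal [11], and it is used in [2] to bound three-term directions.

For the rate we use the same step-size estimate as [1], together with Polyak's inequality [12]. We include the argument for completeness.

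**Theorem 2.** *Let $f$ be twice continuously differentiable and uniformly convex on $\Omega$, with minimizer $x^*$. For every infinite run of Algorithm 1 there are $a>0$ and $b\in(0,1)$ such that, for all $k\ge0$,*

$$0\le f_k-f(x^*)\le ab^k. \tag{3.3}$$

*Proof.* On the compact convex set $\Omega$, the gradient has a Lipschitz constant $L\ge\mu$. By (2.3), (3.1) and $d_0=-g_0$, we have $\|d_k\|\le M\|g_k\|$ with $M=(1+3L)/\mu>3$. So (2.6) and (2.5) give

$$(1-\sigma)\|g_k\|^2\le d_k^Ty_k\le LM^2\alpha_k\|g_k\|^2\le\frac{LM^2}{\rho}(f_k-f_{k+1}).$$

Taking $u=x_k$ and $v=x^*$ in (3.2) and completing the square gives $\|g_k\|^2\ge2\mu(f_k-f(x^*))$. Therefore

$$f_{k+1}-f(x^*)\le b\,(f_k-f(x^*)),\qquad b=1-\frac{2\mu\rho(1-\sigma)}{LM^2}\in(0,1). \tag{3.4}$$

This proves (3.3) with $a=f_0-f(x^*)$. □

### 3.2. Non-convex cases

We now prove the main theorem. The statement contains [1, Theorem 3], and the proof uses only the first inequality in (2.4).

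**Theorem 3.** *Let $f$ be continuously differentiable and let $\Omega$ be bounded. If an infinite run of Algorithm 1 satisfies $s_k^Ty_k\ge\tau>0$ for all large $k$, then $\|g_k\|\to0$.*

*Proof.* By Remark 1, $g_k$, $s_k$ and $y_k$ are bounded. The denominator in (2.3) is eventually at least $\tau$, so $d_k$ is bounded too. Hence $d_k^Ty_k\le C$ for some constant $C>0$. For large $k$ we then have $\tau\le s_k^Ty_k=\alpha_kd_k^Ty_k\le C\alpha_k$, and (2.5) yields

$$\tau\|g_k\|^2\le C\alpha_k\|g_k\|^2\le\frac C\rho\,(f_k-f_{k+1})\to0. \tag{3.5}$$

□

**Remark 3.** This proof shares with [1] the descent property and the use of (1.3) to control the directions. The new step is to use (1.3) a second time, to control $\alpha_k$. The line (3.5) then replaces the Lipschitz step-size estimate, the derivation of the Zoutendijk condition and the comparison of series, that is, all of [1, (3.11)–(3.15)].

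Theorem 3 also shows how strong the hypothesis (1.3) is.

**Corollary 1.** *Let $f$ be continuously differentiable and let $\Omega$ be bounded. Then every infinite run of Algorithm 1 has $\liminf_{k\to\infty}s_k^Ty_k=0$. In particular, a run whose steps satisfy (1.3) stops after finitely many iterations, even if $\varepsilon=0$.*

*Proof.* The lower limit is nonnegative by (2.6). If it were positive, Theorem 3 would give $g_k\to0$, and so $y_k\to0$. Since $s_k$ is bounded, this would force $s_k^Ty_k\to0$, a contradiction. □

Thus no infinite run meets the hypotheses of Theorem 3, either here or in [1], and the real content of that theorem is finite termination. This fact is a consequence of the theorem and was not used to prove it.

The local result [1, Theorem 4] is proved there under an assumption that includes both $x_k\to x^*$ and $s_k^Ty_k>\tau>0$ for large $k$. These two conditions are incompatible, since the first implies $s_k^Ty_k\to0$. The second can simply be dropped.

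**Theorem 4.** *Let $f$ be twice continuously differentiable. Suppose that an infinite run of Algorithm 1 converges to a point $x^*$ at which $g(x^*)=0$ and $\nabla^2f(x^*)$ is positive definite. Then there are $a>0$ and $b\in(0,1)$ such that (3.3) holds for all large $k$.*

*Proof.* Choose a closed ball $U$ centered at $x^*$ on which the eigenvalues of $\nabla^2f$ lie in an interval $[\mu,L]$ with $\mu>0$. On $U$, the gradient is $L$-Lipschitz and (3.1) and (3.2) hold. The derivation of (3.4) uses these properties only at $x_{k-1}$, $x_k$, $x_{k+1}$ and $x^*$, all of which lie in $U$ for large $k$. So (3.4) holds for large $k$. Since $f_k$ decreases to $f(x^*)$, iterating it gives (3.3). □

## 4. Conclusions

Both global convergence theorems of Guo and Wan hold for continuously differentiable functions and can be proved without the Zoutendijk condition. With a bounded level set and a positive lower bound on $s_k^Ty_k$, sufficient decrease alone drives the gradients to zero. Under uniform convexity, the conclusion follows by comparing the lengths of consecutive directions.

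Corollary 1 shows that, on a bounded level set, hypothesis (1.3) describes only finite runs. A global convergence theory for infinite runs of this algorithm on non-convex functions therefore needs a different hypothesis.
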